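# Generalization of Minimal Kernel-Based Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal kernel-based network is obtained by keeping K of the N kernels of a Parzen classifier and tuning their common radius on a test set. Kraaijveld and Duin gave a test set size that makes the measured error of such a network reliable for every distribution. Their proof rests on the Vapnik-Chervonenkis theory. We prove their theorem, with the same constants, by cutting the range of the radius at quantiles and bounding finitely many binomial tails. The proof is self-contained and needs no capacity, no count of dichotomies and no symmetrization.

## Introduction

A Parzen classifier ([Parzen 1962]) places a kernel on every sample of a learning set and lets the kernels vote. To save storage and time, one can keep a small subset of the kernels, choosing the subset and the radius for their performance on a test set. The measured error of the chosen network is then optimistic, which raises the question: *how many test samples are needed before this error can be trusted?*

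Theorem 3 of [Kraaijveld 1991] gives an answer. Its difficulty is that there are infinitely many radii. The original proof counts the dichotomies that the networks induce on a sample, converts the count into a bound on the capacity, and invokes a theorem of [Blumer 1989]. Most of the work lies in that theorem, which depends on the uniform relative deviation inequality of [Vapnik 1982].

Here we avoid this machinery. A network can only look too good if its error set receives too few test samples, so *it is enough to find finitely many sets such that each error set contains one of nearly the same probability.* The principle is classical. It is the lower half of the bracketing method ([Blum 1955], [DeHardt 1971]), which grew out of the quantile proof of the Glivenko-Cantelli theorem (see [van der Vaart 1998, ch. 19]). Our contribution is to construct these sets for kernel-based networks, and to show that this suffices for the full theorem.

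We proceed in three steps. The next section defines the networks. The following section constructs the finite family of sets, and the one after it derives the bound on the test set. Other available proofs are compared in the discussion.

## A Class of Reduced Kernel-Based Networks

A *sample* is a pair $(\mathbf x,\theta)\in\Re^d\times\{-1,+1\}$. The *test set* consists of $m$ independent samples from an arbitrary distribution $D$. For a Borel set $C$ of samples, $D(C)$ is its probability and $\hat D(C)$ is the fraction of the test set that falls in it. We write $\ln$ and $\log$ for the logarithms to base $e$ and base 2.

The $N$ labeled kernel positions $(\mathbf x_i,\theta_i)$ are fixed. If they come from a learning set that is independent of the test set, we condition on that learning set. A subset $S\subseteq\{1,\dots,N\}$ of size $K$, where $1\le K\le N$, and a radius $r\ge0$ define the *network*

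$$f_{S,r}(\mathbf x)=\operatorname{sgn}\Big(\sum_{i\in S}\theta_i\,\mathbf 1\big[\|\mathbf x-\mathbf x_i\|\le r\big]\Big).$$

Any fixed convention may be used for $\operatorname{sgn}(0)$. The set of all these networks is $F^N$. In [Kraaijveld 1991] the kernels are divided by their common volume, which does not affect the sign. Allowing $r=0$ can only enlarge the class.

The *error set* of a network $f$ is $E(f)=\{(\mathbf x,\theta):f(\mathbf x)\ne\theta\}$. Its *error* is $\varepsilon(f)=D(E(f))$ and its *test error* is $\hat\varepsilon(f)=\hat D(E(f))$. Given $0<\gamma\le1$ and $0<\varepsilon<1$, we call $f$ *misleading* if

$$\varepsilon(f)>\varepsilon\qquad\text{and}\qquad\hat\varepsilon(f)\le(1-\gamma)\,\varepsilon(f).$$

We will bound the probability that $F^N$ contains a misleading network. This covers every procedure for selecting a network with the test set. The event will be enclosed in a finite union of measurable events, so no measurability assumption is needed.

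## Discretization of Kernel-Based Networks

As the radius grows, the output at $\mathbf x$ can change only when the radius reaches one of the $K$ distances $\|\mathbf x-\mathbf x_i\|$. In [Devroye 1988] and [Kraaijveld 1991] this observation is applied to the test samples, in order to count dichotomies. We apply it to the distribution instead. The resulting cut points are not random, so an ordinary union bound can be used afterwards.

**Lemma 1:** *For every integer $q\ge1$ there is a family of at most $q\binom NK$ Borel sets, not depending on the test set, such that for each $f\in F^N$ some set $C$ in the family satisfies*

$$C\subseteq E(f)\qquad\text{and}\qquad D(C)\ge\varepsilon(f)-K/q.$$

**proof:** We construct $q$ sets for each subset $S$. Add the distributions of the $K$ distances, to obtain a measure of total mass $K$ on $[0,\infty)$:

$$\mu(A)=\sum_{i\in S}D\big(\|\mathbf x-\mathbf x_i\|\in A\big).$$

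Take its quantiles $0=t_0\le t_1\le\dots\le t_q=\infty$, where

$$t_j=\min\{t\ge0:\mu([0,t])\ge jK/q\}\qquad(0\le j<q).$$

The minimum exists because $\mu([0,t])$ is right-continuous and tends to $K$. Since $\mu([0,t_j])\ge jK/q$ and $\mu([0,t_{j+1}))\le(j+1)K/q$, the *open* interval $(t_j,t_{j+1})$ has mass at most $K/q$, even when $\mu$ has atoms.

Let $U_j$ be the set of samples for which at least one of the $K$ distances lies in this open interval, so that $D(U_j)\le K/q$. Our sets are

$$C_j=E(f_{S,t_j})\setminus U_j\qquad(0\le j<q).$$

Every radius $r$ lies in some $[t_j,t_{j+1})$. Outside $U_j$, each distance is at most $r$ exactly when it is at most $t_j$, so $f_{S,r}$ and $f_{S,t_j}$ agree there. Hence $C_j=E(f_{S,r})\setminus U_j$, which has both required properties. ❑

## Generalization Capabilities of the Reduced Networks

The only probabilistic tool we need is the lower tail bound for a single binomial variable ([Chernoff 1952], in the form of [Angluin 1979]). We include its standard proof.

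**Lemma 2:** *For a fixed Borel set $C$ and $\chi>0$, the probability that $D(C)-\hat D(C)>\chi\sqrt{D(C)}$ is at most $\exp(-\chi^2m/2)$.*

**proof:** Let $p=D(C)$. For $p=0$ the event is empty. Otherwise put $\lambda=\chi/\sqrt p$ and $Z=\exp\big(\lambda m(p-\hat D(C))\big)$. The inequalities $1+u\le e^u$ and $e^{-\lambda}\le1-\lambda+\lambda^2/2$ give

$$\mathbb E Z=e^{\lambda mp}\big(1+p(e^{-\lambda}-1)\big)^m\le e^{mp\lambda^2/2}=e^{\chi^2m/2}.$$

On the event in question $Z>e^{\chi^2m}$, so Markov's inequality gives the bound. ❑

For a fixed radius, lemma 2 can be applied directly to the $\binom NK$ error sets, as in corollary 1 of [Kraaijveld 1991]. For a variable radius we apply it to the sets of lemma 1.

**Theorem 1** *[Kraaijveld 1991, theorem 3]: Let $0<\gamma\le1$, $0<\varepsilon,\delta<1$, $N\ge2$ and $1\le K\le N$, and write $H=\log K+K\log(eN/K)$. If*

$$m\ge\max\left(\frac{8}{\gamma^2\varepsilon}\ln\frac8\delta,\ \ \frac{32H}{\gamma^2\varepsilon}\ln\frac{16}{\gamma^2\varepsilon}\right),$$

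*then the probability that some $f\in F^N$ has both $\varepsilon(f)>\varepsilon$ and $\hat\varepsilon(f)\le(1-\gamma)\varepsilon(f)$ is at most $\delta$.*

**proof:** Apply lemma 1 with $q=\lceil4K/(\gamma\varepsilon)\rceil$. Suppose that $f$ is misleading, and let $C\subseteq E(f)$ be the set supplied by the lemma. Then

$$D(C)-\hat D(C)\ \ge\ \varepsilon(f)-\tfrac14\gamma\varepsilon-(1-\gamma)\varepsilon(f)\ >\ \tfrac34\gamma\,\varepsilon(f)\ \ge\ \tfrac34\gamma\sqrt\varepsilon\,\sqrt{D(C)},$$

where we used $\varepsilon(f)>\varepsilon$ and $\varepsilon(f)\ge D(C)$. Lemma 2 with $\chi=\frac34\gamma\sqrt\varepsilon$, summed over the family, therefore gives

$$\Pr\big(F^N\text{ contains a misleading network}\big)\ \le\ q\binom NK\exp\Big(-\frac9{32}\gamma^2\varepsilon m\Big).\tag{1}$$

It remains to insert the bound on $m$. We have $q\le8K/(\gamma^2\varepsilon)$, $K\binom NK\le K(eN/K)^K=2^H$ and $H\ge1$. Hence

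$$q\binom NK\ \le\ \frac{8}{\gamma^2\varepsilon}\,2^H\ \le\ \Big(\frac{16}{\gamma^2\varepsilon}\Big)^H\ \le\ \exp\Big(\frac1{32}\gamma^2\varepsilon m\Big),$$

the last step by the second term of the maximum. So (1) is at most $\exp(-\gamma^2\varepsilon m/4)$. By the first term of the maximum, this is at most $(\delta/8)^2\le\delta$. ❑

## Discussion.

The other routes to theorem 1 that we know of combine a count of dichotomies with a general uniform deviation inequality. They differ in how that inequality is proved.

- The proofs of [Vapnik 1982] and [Anthony 1993] introduce a second, fictitious test set. They need a lower bound on the probability that a binomial variable exceeds its mean, followed by a tail bound for random exchanges between the two test sets. A full account is given in [Cortes 2013].
- The recent proof of [Portier 2026] dispenses with the binomial lower bound. It keeps the second test set and the random exchanges, and adds a convexity lemma and a separate argument for sets that contain no test sample.
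- In [Csikós 2020] the second test set is avoided for finite set systems, by an induction over repeated subsamples. The resulting constant is 318, against 8 and 32 in theorem 1.

Each of these routes already contains an exponential tail estimate and a union bound. In the present proof, lemma 1 replaces everything else. Moreover, the factor in front of the exponential in (1) does not depend on $m$, so there is no implicit inequality in $m$ to solve. The price is generality: those inequalities hold for all classes of finite capacity, whereas lemma 1 uses the fact that the kernels grow with a single parameter.

The proof also gives more than theorem 1. Inequality (1) holds for every $m$, and $q\le5K/(\gamma\varepsilon)$, so it is sufficient that

$$m\ \ge\ \frac{32}{9\gamma^2\varepsilon}\left(K\ln\frac{eN}K+\ln\frac{5K}{\gamma\varepsilon\delta}\right).$$

Here the logarithm of $1/(\gamma\varepsilon)$ is added to the cost of choosing the subset, while in theorem 1 it multiplies that cost. A bound of the same order can be obtained by inserting the count of dichotomies directly into the inequality of [Anthony 1993].

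We close with two remarks. First, the sets of lemma 1 depend on $D$, but the bound on their number does not. They occur only in the analysis, so the result is distribution-free and the designer of the network never has to compute them.

Second, [Kraaijveld 1991] points out, following [Devroye 1988], that the hyperspheres may be replaced by star-shaped sets. Lemma 1 holds in fact for any Borel kernel supports $B_i(r)$ that increase with $r$. Cut $[0,K]$ into $q$ intervals of equal length, and group the radii according to the interval that contains $\sum_{i\in S}D(\mathbf x\in B_i(r))$. For a nonempty group $I$, let $U$ be the set of samples with

$$\mathbf x\in\bigcup_{i\in S}\Big(\bigcup_{r\in I}B_i(r)\setminus\bigcap_{r\in I}B_i(r)\Big).$$

The inner unions and intersections can be taken along monotone sequences of radii, so $U$ is a Borel set and $D(U)\le K/q$ by monotone convergence. The set $E(f_{S,r})\setminus U$ is the same for all $r\in I$, and serves as $C$. Theorem 1 then follows for these kernels without further change.

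## Literature.

- [Angluin 1979] Angluin, D., and Valiant, L.G., "Fast Probabilistic Algorithms for Hamiltonian Circuits and Matchings", Journal of Computer and System Sciences, Vol. 18, pp. 155-193, 1979.
- [Anthony 1993] Anthony, M., and Shawe-Taylor, J., "A Result of Vapnik with Applications", Discrete Applied Mathematics, Vol. 47, pp. 207-217, 1993.
- [Blum 1955] Blum, J.R., "On the Convergence of Empiric Distribution Functions", Ann. Math. Statist., Vol. 26, pp. 527-529, 1955.
- [Blumer 1989] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K., "Learnability and the Vapnik-Chervonenkis Dimension", Journal of the ACM, Vol. 36, pp. 929-965, 1989.
- [Chernoff 1952] Chernoff, H., "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations", Ann. Math. Statist., Vol. 23, pp. 493-507, 1952.
- [Cortes 2013] Cortes, C., Greenberg, S., and Mohri, M., "Relative Deviation Learning Bounds and Generalization with Unbounded Loss Functions", arXiv:1310.5796, 2013.
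- [Csikós 2020] Csikós, M., and Mustafa, N.H., "Optimal Approximations Made Easy", arXiv:2008.08970, 2020.
- [DeHardt 1971] DeHardt, J., "Generalizations of the Glivenko-Cantelli Theorem", Ann. Math. Statist., Vol. 42, pp. 2050-2055, 1971.
- [Devroye 1988] Devroye, L., "Automatic Pattern Recognition: A Study of the Probability of Error", IEEE Transactions on PAMI, Vol. 10, No. 4, 1988.
- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proc. International Joint Conference on Neural Networks, IEEE, pp. 843-848, 1991.
- [Parzen 1962] Parzen, E., "On Estimation of a Probability Density Function and Mode", Ann. Math. Statist., Vol. 33, pp. 1065-1076, 1962.
- [Portier 2026] Portier, F., "A Uniform Relative Deviation Inequality for VC-Subgraph Classes", arXiv:2607.11719, 2026.
- [van der Vaart 1998] van der Vaart, A.W., "Asymptotic Statistics", Cambridge University Press, 1998.
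- [Vapnik 1982] Vapnik, V.N., "Estimation of Dependences Based on Empirical Data", Springer Verlag, 1982.
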